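# Complementary slackness for infinite dimensional totally unimodular packing programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinite totally unimodular systems can inherit integer extreme points from their finite dimensional projections. Without discounting, however, objective values are usually infinite, and the natural certificate of optimality is complementary slackness, which limits do not preserve. Let $A$ be a countable totally unimodular 0–1 matrix whose columns have finite, nonempty support. Rows may have infinite support. We show that the systems $Ax\le \mathbf 1,\ x\ge0$ and $yA\ge \mathbf 1,\ y\ge 0$ have 0–1 solutions satisfying complementary slackness. This extends König's duality theorem from countable bipartite graphs to all countable unimodular hypergraphs with finite edges, and settles that case of a problem of Aharoni. The statement fails, even for fractional solutions, if columns may be infinite or if the unit profits are replaced by profits in $\{1,2\}$.

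**Key words.** Infinite dimensional total unimodularity, complementary slackness, König's theorem, regular matroids.

## 1 Introduction

Cross, Romeijn, and Smith (1997) call an infinite matrix totally unimodular if each finite square submatrix has determinant $0$ or $\pm1$. For compact, extendable, block-triangular systems they show that extreme points are integer, so that continuous concave costs have integer minimizers. In finite dimensions, total unimodularity also yields an integer dual solution certifying optimality. We ask whether this survives in infinite dimensions, with no discounting.

Consider a 0–1 matrix $A$ with countably many rows and columns, and the programs
$$\max\Big\{\sum_e x_e: Ax\le\mathbf 1,\ x\ge0\Big\},\qquad \min\Big\{\sum_v y_v: yA\ge\mathbf 1,\ y\ge0\Big\}.$$
Both values are typically infinite. Following Erdős, one asks instead for feasible $x,y$ that are *complementary*: $x_e>0$ implies $(yA)_e=1$, and $y_v>0$ implies $(Ax)_v=1$. Theorem 5.3 provides such a pair, with 0–1 entries, whenever $A$ is totally unimodular and its columns have finite, nonempty support. The difficulty comes from infinite rows. Such a row may be saturated in every truncation, by columns that move off to infinity, and be unsaturated in the limit.

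Duality results for countable linear programs generally impose transversality or summability conditions (Romeijn, Smith, and Bean, 1992; Ghate, 2015). Rademacher, Toriello, and Vielma (2016) give sufficient conditions for complementary slackness in infinite packing and covering programs by means of truncations. The closest predecessor of our theorem is König's theorem for infinite bipartite graphs, due to Podewski and Steffens (1976) in the countable case and to Aharoni (1984) in general. For arbitrary hypergraphs even fractional complementary pairs may fail to exist (Aharoni and Holzman, 1992). Aharoni (1991, Problem 6.7) asked whether an integer pair exists whenever every finite set of columns has one. With infinite columns the answer is negative (Kaufmann and van der Zypen, 2024). With finite columns it appears as Conjecture 6.2 of Gollin and Heuer (2021). We prove that conjecture for countable totally unimodular matrices.

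Our proof uses the countable König theorem and the decomposition theorem of Seymour (1980). Waves are borrowed from the work of Podewski, Steffens, and Aharoni. The matching problems at the nodes of a tree come from the finite algorithm of Garg, Vazirani, and Yannakakis (1997). Passing commitments down an infinite tree is related to the method of Bowler and Carmesin (2021).

Section 2 fixes terminology. Section 3 localizes a hypothetical counterexample, and section 4 treats network matrices and their transposes. Section 5 proves the main theorem. Section 6 gives an application and two counterexamples.

## 2 Mathematical framework

### 2.1 Packings and covers

Let $V=\{v_1,v_2,\dots\}$ be the set of rows and $E$ the countable family of columns. We identify a column with its support, which is a finite nonempty subset of $V$. A *packing* is a set of pairwise disjoint columns, and a *cover* is a set of rows meeting every column. A complementary 0–1 pair is thus a packing $M$ together with a cover consisting of exactly one row from each member of $M$. For a finite family $F$, let $\nu(F)$ be the largest size of a packing.

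**Definition 2.1** *A* finite change *of a packing $M$ is a packing $M'$ with $M\triangle M'$ finite. Its* gain *is $|M'\setminus M|-|M\setminus M'|$. A packing is* optimal *if no finite change has positive gain. A family of columns is* solvable *if it has an optimal packing.*

The packing in a complementary pair is optimal: the added columns contain distinct rows of the cover, and these rows lie in distinct removed columns.

**Lemma 2.2**

(i) *If $A$ is totally unimodular, every optimal packing belongs to a complementary 0–1 pair.*

(ii) *If each row lies in finitely many columns of $F$, then $F$ is solvable.*

(iii) *If the columns of $F$ avoiding a row $v$ form a solvable family, then $F$ is solvable.*

**Proof:** (i) Let $M$ be optimal. Enlarge a finite $F\subseteq E$ to $F'$ by adding the members of $M$ that meet its columns. Then $M\cap F'$ is a largest packing of $F'$. By finite duality, $F'$ has a cover consisting of one row from each member of $M\cap F'$. Now apply compactness of $\prod_{e\in M}e$.

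(ii) Take a largest packing $M_n$ of the first $n$ columns. Pass to a subsequence along which, at each row, the column using that row (or its absence) is eventually constant. A finite change of the limit with positive gain would also improve $M_n$ for large $n$.

(iii) Finite changes within $F$ of an optimal packing of the smaller family have gain at most 1. One of largest gain is optimal. □

### 2.2 Regions

For $U\subseteq F$, let $\partial U$ be the set of rows lying both in a column of $U$ and in a column of $F\setminus U$. We call $U$ a *region* of $F$ if $\partial U$ is finite.

Let $M$ be an optimal packing of some $W\subseteq U$, where $U$ is a region. For $B\subseteq\partial U$, let $g(B)$ be the largest gain of a finite change of $M$ within $W$ that uses no row of $\partial U\setminus B$. The *profile* of $(W,M)$ is the function $\pi(B)=g(B)-g(\emptyset)$. Since $0\le\pi\le|\partial U|$, a region has only finitely many profiles. For finite $W$ the profile does not depend on $M$.

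Every profile is that of a finite subset of $U$. Indeed, take the members of $M$ meeting $\partial U$ and the columns altered by one best change for each $B$. Then add the members of $M$ meeting these columns.

## 3 Localization

**Lemma 3.1** *If $F$ is unsolvable, there are a row $v$ and an unsolvable $F'\subseteq F$, whose columns avoid $v$, with the following property: every region of $F$ containing infinitely many columns of $F'$ contains a column through $v$.*

**Proof:** Call a subfamily *concentrated* if it has the stated property for some $v$. By lemma 2.2(iii), it suffices to find an unsolvable concentrated family. We suppose that there is none and construct an optimal packing of $F$.

*Splitting a region.* Fix a region $U$ and a row $v$. Put $R_0=U$. For $n\ge1$, let $R_n$ consist of the columns joined to a column through $v$ by a sequence in $U$ whose consecutive members share a row outside $\{v_1,\dots,v_n\}$. The $R_n$ are decreasing regions, and their intersection consists of the columns of $U$ through $v$. Split $U$ into the singletons formed by these columns and the nonempty sets $R_{n-1}\setminus R_n$. Call these parts $U_j$.

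A region $Q$ with no column through $v$ misses $R_n$ once $\partial Q\subseteq\{v_1,\dots,v_n\}$, so it meets only finitely many parts. Hence $\bigcup_jW_j$ is concentrated, and therefore solvable, for every choice of finite $W_j\subseteq U_j$.

Start with $F$, and at stage $k$ split each nonsingleton part using $v_k$. This gives a tree of regions in which each column eventually becomes a singleton.

*Choosing profiles.* For a singleton $U$, let $\mathcal S_\alpha(U)$ contain only the profile of $W=U$, for all ordinals $\alpha$. For other parts, let $\mathcal S_0(U)$ contain all profiles. Let $\mathcal S_{\alpha+1}(U)$ contain the profiles of the pairs $(\bigcup_j W_j,M)$ in which each $W_j\subseteq U_j$ is finite and has its profile in $\mathcal S_\alpha(U_j)$. Take intersections at limits. These sets are finite, nonempty, and decreasing, so they stabilize at nonempty sets $\mathcal S(U)$.

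Working downward, we assign to each part a profile $\pi_U\in\mathcal S(U)$ and a set $B_U\subseteq\partial U$, starting with $B_F=\emptyset$. For a nonsingleton $U$, choose $(\bigcup W_j,M)$ realizing $\pi_U$ as above, and a finite change $M_U$ of $M$ attaining $g(B_U)$. Let $\pi_{U_j}$ be the profile of $W_j$, and let $B_{U_j}$ be the set of rows of $\partial U_j$ used by $M_U\cap W_j$. Then $M_U\cap W_j$ is a largest packing of $W_j$ avoiding $\partial U_j\setminus B_{U_j}$. Moreover,
$$\text{the sets }B_{U_j}\text{ are pairwise disjoint, and }B_{U_j}\cap\partial U\subseteq B_U.\tag{1}$$
It follows that any two disjoint parts have disjoint sets $B$. Hence $M^*=\{e:B_{\{e\}}=\partial\{e\}\}$ is a packing.

*Optimality.* Let $M'$ be a finite change of $M^*$, and let $Q$ be the union of the columns in $M'\triangle M^*$. Define
$$B'_U=(B_U\setminus Q)\cup\{x\in Q\cap\partial U: x\text{ is used by }M'\cap U\},$$
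and put $\delta_U=\pi_U(B'_U)-\pi_U(B_U)$. The sets $B'_U$ also satisfy (1), and at each stage only finitely many differ from $B_U$. Reoptimizing $M_U$ in the affected $W_j$ shows that $\delta_U\ge\sum_j\delta_{U_j}$.

At a sufficiently late stage all columns meeting $Q$ are singletons, so $\delta_U=0$ on the remaining parts. Also $e\in M'$ implies $B'_{\{e\}}=\partial\{e\}$, whence $\delta_{\{e\}}\ge \mathbf 1_{M'}(e)-\mathbf 1_{M^*}(e)$. The gain of $M'$ is therefore at most $\delta_F=0$. □

## 4 Network matrices and their transposes

A finite 0–1 matrix is *graphic* if its rows are the arcs of a tree in which each column is a (possibly empty) path. It is *cographic* if its transpose is graphic. Equivalently, $[I\ A]$ represents a graphic or a cographic matroid over $GF(2)$.

### 4.1 Waves

Consider a countable bipartite multigraph $G$ with classes $U,W$. For a matching $R$, let $T(R)$ be its set of ends in $U$. We call $R$ a *wave* if all neighbors of its ends in $W$ lie in $T(R)$. For any $T\subseteq U$, the edges of a wave that avoid $T$ form a wave of $G-T$.

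Well-order the waves, and for each $u\in U$ covered by some wave take its edge in the first such wave. The result is a wave. We call it a *largest* wave, and denote its set of ends in $U$ by $T(G)$.

**Lemma 4.1** *Let $T=T(G)$, and let $W'$ be the set of vertices of $W$ with a neighbor outside $T$. Then $W'$ can be matched into $U\setminus T$, and the matching can avoid any one prescribed vertex $u_0$.*

**Proof:** By the countable König theorem, the graph between $W'$ and $U\setminus(T\cup\{u_0\})$ has a matching and a vertex cover consisting of one end of each matching edge. Suppose $w\in W'$ is unmatched. Let $U_1,W_1$ be the vertices reached from $w$ by alternating paths in $G-T$.

Inductively, $W_1$ avoids the cover and $U_1\setminus\{u_0\}$ lies in it, so $U_1\setminus\{u_0\}$ is matched into $W_1$. If $u_0\in U_1$, switch the matching along a path from $w$ to $u_0$. In either case the nonempty set $U_1$ is matched into $W_1$, and all neighbors of $W_1$ lie in $T\cup U_1$. This extends a largest wave, a contradiction. □

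### 4.2 The graphic case

Suppose that $A$ is totally unimodular and all its finite submatrices are graphic. Take trees for an exhausting sequence of submatrices. Pass to a subsequence in which each coincidence between ends of arcs is eventually decided. In the limit the rows are the arcs of a forest, and every column is a path. Add unused arcs to make the forest a tree, root it, and add one unused arc above the root.

At a node, join two arcs if some column contains both. An odd cycle in this graph would give a submatrix with determinant $\pm2$. Hence the *children* of an arc $a$ (the arcs immediately below it) split into classes $U(a),W(a)$ with two properties. A column containing two children has one in each class, and a column containing $a$ can continue downward only through $U(a)$.

A column *belongs to* $a$ if it contains a child of $a$ but not $a$. If it contains just one child, extend it by a new pendant arc in the other class; this does not affect packings. The columns belonging to $a$ are now the edges of a bipartite multigraph $G_a$ on $U(a)\cup W(a)$.

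Let $E_a$ be the set of columns containing $a$. Given sets $X_t\subseteq E_t$ for the children $t$ of $a$, let $G_a(X)$ consist of the edges $uw$ of $G_a$ lying in $X_u\cap X_w$. For $T\subseteq U(a)$, define
$$O_a(T,X)=\{e\in E_a: e\text{ contains no child of }a,\text{ or contains a child }u\notin T\text{ with }e\in X_u\},$$
$$f_a(X)=O_a\big(T(G_a(X)),X\big).$$
Informally, $f_a(X)$ is the set of columns that can pass down through $a$ at no loss.

Let $\mathcal T_0(a)$ contain all subsets of $E_a$. Let $\mathcal T_{\beta+1}(a)$ contain the unions of nonempty collections of sets $f_a(X)$, where $X_t\in\mathcal T_\beta(t)$ for every child $t$. Take intersections at limits. These families decrease with $\beta$ and are closed under nonempty unions. They need not be compact, and the main task is to show that they remain nonempty at limit ordinals.

A *barrier at level $\beta$* specifies, for every arc $a$, a set $Z_a\subseteq E_a$, a matching $R_a$ of $G_a$, and a set $X_t\in\mathcal T_\beta(t)$ for each end $t$ of $R_a$, such that:

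- (B1) each edge $uw$ of $R_a$ lies in $X_u\cap X_w$;
- (B2) if $w\in W(a)$ is an end of $R_a$ and an edge $uw$ lies in $Z_u\cap X_w$, then $u\in T(R_a)$;
- (B3) $O_a(T(R_a),Z)\subseteq Z_a$.

If $X$ is completed by choosing any $X_t\subseteq Z_t$ for the other children, then
$$R_a\text{ is a wave of }G_a(X),\quad\text{and}\quad f_a(X)\subseteq Z_a.\tag{2}$$

**Lemma 4.2** *In a barrier at level $\beta$, each $Z_a$ contains a member of $\mathcal T_\beta(a)$.*

**Proof:** We use induction on the level. Level 0 is trivial. A barrier at level $\beta+1$ is also one at level $\beta$, so the successor step follows from (2). Consider a barrier at a limit level $\lambda$.

By recursion on $\eta$, we construct decreasing sets $Z^\eta_a$ and, for each $\beta<\lambda$, a barrier $\mathcal B(\beta,\eta)$ at level $\beta$ whose sets are the $Z_a^\eta$. For $\eta=0$, use the given barrier.

Suppose the barriers for $\xi$ have been constructed. By the induction on levels, for each $\gamma<\lambda$ there is a largest member $Y_a^{(\xi,\gamma)}$ of $\mathcal T_\gamma(a)$ contained in $Z^\xi_a$. Put
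$$Z_a^{\xi+1}=\bigcap_{\gamma<\lambda}Y_a^{(\xi,\gamma)},$$
and take intersections for limit $\eta$. The sets $Y_a^i$ decrease as the pair $i$ increases lexicographically.

For a set $I$ of such pairs, define $R_a^I$ as follows. Start with $R_a$ and run through $I$ in lexicographic order. At $i$, delete from $G_a(Y^i)$ all ends of $R_a$ and all vertices of $U(a)$ covered so far. Add a largest wave of the remaining graph, and assign $X_t=Y^i_t$ to its ends.

The graphs decrease, so a vertex of $W(a)$ that has been used is isolated at all later steps. Thus $R^I_a$ is a matching. Since waves restrict to waves, induction along the steps shows that $T(R_a^I)$ increases with $I$.

Let $\mathcal B(\beta,\eta)$ use the matchings for
$$I(\beta,\eta)=\{(\xi,\gamma):\xi<\eta,\ \beta\le\gamma<\lambda\}.$$
Condition (B1) is immediate. Condition (B2) holds because $Z^\eta\subseteq Z$ and $Z^\eta\subseteq Y^i$ for all $i\in I(\beta,\eta)$. For limit $\eta$, condition (B3) follows from the earlier stages by monotonicity.

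To prove (B3) for $\eta=\xi+1$, fix $\gamma$ with $\beta\le\gamma<\lambda$. Complete the sets $X_t$ of $\mathcal B(\gamma,\xi)$ by putting $X_t=Y_t^{(\xi,\gamma)}$ for the other children. Then $f_a(X)\in\mathcal T_{\gamma+1}(a)\subseteq\mathcal T_\gamma(a)$, and $f_a(X)\subseteq Z_a^\xi$ by (2). Hence $f_a(X)\subseteq Y_a^{(\xi,\gamma)}$.

Take a largest wave of $G_a(X)$ and discard its edges meeting $T(R_a^{I(\gamma,\xi)})$. By (2), the remaining edges avoid all ends of $R_a^{I(\gamma,\xi)}$. They form a wave of the graph used in the last step for the index set $I(\gamma,\xi)\cup\{(\xi,\gamma)\}$. This index set is contained in $I(\beta,\eta)$, so $T(G_a(X))\subseteq T(R_a^{I(\beta,\eta)})$. Consequently
$$O_a\big(T(R_a^{I(\beta,\eta)}),Z^\eta\big)\subseteq f_a(X)\subseteq Y_a^{(\xi,\gamma)}.$$
Intersecting over $\gamma$ gives (B3).

Eventually $Z^{\xi+1}=Z^\xi$. Then $Z_a^\xi=Y_a^{(\xi,\gamma)}\in\mathcal T_\gamma(a)$ for every $\gamma<\lambda$, so $Z^\xi_a\in\mathcal T_\lambda(a)$. □

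**Theorem 4.3** *If $A$ is totally unimodular and all its finite submatrices are graphic, then $E$ is solvable.*

**Proof:** The choice $Z_a=E_a$, $R_a=\emptyset$ is a barrier at every level. By lemma 4.2, the families $\mathcal T_\beta(a)$ stabilize at nonempty families $\mathcal T(a)$. Working downward, we give each arc a set $Z_a\in\mathcal T(a)$ and at most one selected column $e_a\in Z_a$. The arc above the root has no selected column.

At $a$, choose sets $X_t\in\mathcal T(t)$ with $f_a(X)\subseteq Z_a$, and with $e_a\in f_a(X)$ if $e_a$ exists. Let $u_0$ be the child in $e_a$, if there is one. Apply lemma 4.1 to $G_a(X)$. Let $M_a$ be a largest wave together with a matching of $W'$ into $U(a)\setminus(T\cup\{u_0\})$, and put $C_a=T\cup W'$. Set $Z_t=X_t$ for each child. Select $e_a$ at $u_0$, and select each column of $M_a$ at its two ends.

Let $M=\bigcup M_a$ and $C=\bigcup C_a$. A column of $M$ is selected at all its arcs, so $M$ is a packing. Exactly one of its two top arcs lies in $C$, and none of its lower arcs does. Every arc of $C$ is used by $M$.

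Finally, let $e$ belong to $a$. If $e$ is an edge of $G_a(X)$, it meets $C_a$. Otherwise $e\notin Z_t$ for one of its top arcs $t$. By the choice made at $t$, the column $e$ contains a child $u$ of $t$ with $u\in C$ or $e\notin Z_u$. Since $e$ is finite, repeating this argument reaches $C$. Thus $(M,C)$ is complementary. □

### 4.3 The cographic case

**Theorem 4.4** *If all finite submatrices of $A$ are cographic, then $E$ is solvable.*

**Proof:** Take trees for an exhausting sequence of submatrices. Pass to a subsequence in which each statement "$e$ lies between $f$ and $g$" is eventually decided. Each column $e$ then divides the others into two *sides*, possibly empty, with the following properties:

- a row occurring on both sides of $e$ lies in $e$, so the sides are regions;
- for $f\ne e$, the side of $f$ not containing $e$ lies in the side of $e$ containing $f$;
- among three columns with a common row, one lies between the other two.

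Suppose $E$ is unsolvable, and take $v,F'$ from lemma 3.1. If both sides of $e\in F'$ contained infinitely many columns of $F'$, both would contain a column through $v$, giving $v\in e$. So exactly one side has finite intersection $D(e)$ with $F'$. Put $D[e]=D(e)\cup\{e\}$.

By the second property, $f\in D(e)$ implies $D[f]\subseteq D(e)$, and any two sets $D[e]$ are nested or disjoint. Every row shared by a column in $D[e]$ and a column of $F'\setminus D[e]$ lies in $e$.

If $\nu(D[e])=\nu(D(e))$, a packing containing $e$ can have its part in $D[e]$ replaced, without loss, by a largest packing of $D(e)$. Repeated replacement inside a finite set $D[e]$ terminates, since the highest column altered is always removed. We may therefore delete all such columns from $F'$. This preserves unsolvability and the numbers $\nu(D[e])$ and $\nu(D(e))$. Now $\nu(D[e])>\nu(D(e))$ for all $e\in F'$.

Call two columns equivalent if they lie in a common $D[e]$. An infinite class $\Gamma$ is an increasing union of sets $D[e_m]$. Remove $e_m$ from a largest packing of $D[e_m]$. This leaves a largest packing $M_m$ of $D(e_m)$, disjoint from $e_m$.

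A row of $\Gamma$ that lies in infinitely many columns of $F'$, or in a column of $F'\setminus\Gamma$, lies in $e_m$ for all large $m$. As in lemma 2.2(ii), a subsequence of the $M_m$ therefore converges at every row to an optimal packing of $\Gamma$. This packing meets no column of $F'\setminus\Gamma$.

By the third property, each row occurs in at most two classes. So lemma 2.2(ii) solves the union of the finite classes. The union of all the packings obtained is optimal in $F'$, a contradiction. □

## 5 Totally unimodular matrices

### 5.1 A finite decomposition

In this section vectors are over $GF(2)$. For a subfamily $X$ of a family $N$ of vectors, put
$$L(X)=\operatorname{span}X\cap\operatorname{span}(N\setminus X).$$
If $N$ is partitioned into blocks, then
$$x_X\in\operatorname{span}X\text{ for all blocks }X,\quad \sum_X x_X=0\quad\Longrightarrow\quad x_X\in L(X)\text{ for all }X.\tag{3}$$
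To *glue* two families along a subspace $G$ is to take their union, when their spans meet exactly in $G$ and both contain $G^*=G\setminus\{0\}$. We use three results on finite regular matroids (Seymour, 1980; see also Oxley, 2011).

- (S1) Gluing regular families along a subspace of dimension at most 2 gives a regular family.
- (S2) Let $P$ be simple and regular, with a $k$-separation $(P_1,P_2)$, $k\le3$, and no separation of smaller order. If $k=3$, assume $|P_1|,|P_2|\ge4$. Then each $P_i\cup G^*$ is regular, where $G=L(P_1)$.
- (S3) A simple regular matroid with no separation as in (S2) is graphic, cographic, or the triangle-free ten-element matroid $R_{10}$.

**Lemma 5.1** *Let $N$ be finite and regular, and let $H\subseteq N$ have 23 elements. Suppose that whenever $\dim L(X)\le2$, either $X$ or $N\setminus X$ contains at most two elements of $H$. Then $N$ can be partitioned into blocks $X$ with $\dim L(X)\le2$ and $|X\cap H|\le2$, such that $P=\bigcup_XL(X)^*$ has the following properties.*

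(i) *$N\cup P$ is regular.*

(ii) *For any choice of blocks with $\dim L(X)=2$, glue to $P$ one wheel per block, with the triangle $L(X)^*$ bounding a face of the wheel. The result is graphic or cographic.*

**Proof:** The partition into singletons satisfies everything except possibly (ii). Among such partitions, minimize first the rank of $P$ and then the number of blocks. Distinct blocks have distinct spaces $L(X)$. Otherwise their union would have $\dim L\le2$ and at most four, hence at most two, elements of $H$, and we could merge them.

Suppose $P$ has a separation as in (S2). Both sides have rank greater than $\dim G$, so neither spans $P$. By (S1) and (S2), $P\cup G^*$ is regular. Gluing on the families $X\cup L(X)^*$ shows that $N\cup P\cup G^*$ is regular.

Each $L(X)$ lies in the span of $P_1$ or of $P_2$. Group the blocks accordingly into $X_1$ and $X_2$. By (3), $L(X_1)=L(X_2)\subseteq G$. One of these sets contains at most two elements of $H$. Making it a single block lowers the rank of $P$, a contradiction.

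So (S3) applies. If $P$ were $R_{10}$, there would be at most 11 blocks, giving $|H|\le22$. If $P$ is graphic, (ii) follows by gluing graphs along triangles.

Otherwise $P$ is the bond matroid of a connected graph, and each triangle $T$ of $P$ is a three-edge bond. We claim that $T$ is a vertex star. If not, its two sides have nonempty edge sets $E_1,E_2$, and the spans of $E_1\cup T$ and $E_2\cup T$ meet in $\operatorname{span}T$. Since $P$ is simple, each $E_i$ contains a cocircuit, so $|E_i|\ge3$ by 3-connectivity. Distributing $T$ between the sides gives a separation as in (S2), a contradiction.

A binary matroid is cographic exactly when its dependencies are spanned by sets that contain each element at most twice in total. Take the vertex stars, and replace each star along which a wheel is glued by the other faces of that wheel. This proves (ii). □

### 5.2 Plans

Let the rows and the columns of a family $F$ be partitioned into blocks, each containing finitely many columns. For a block $X$, the nonempty sets $e\setminus X$ with $e\in F\cap X$ are its *outer labels*. The nonempty sets $e\cap X$ with $e\in F\setminus X$ are its *inner labels*. Assume each block has at most three labels.

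For a set $S$ of pairwise disjoint labels of $X$, let $F_X(S)$ consist of:

- the columns of $X$ all of whose rows lie in $X$;
- the columns of $X$ whose outer label is in $S$;
- the inner labels in $S$, regarded as *dummy* columns.

An *object* is a pair $(X,\alpha)$, where $\alpha$ is an outer label of $X$. It creates the dummy $\alpha\cap X'$ in each block $X'$ that $\alpha$ meets. A *plan* $c$ is a set of objects with pairwise disjoint labels.

Let $S_X(c)$ consist of the labels of the objects of $c$ belonging to $X$, together with the dummies that $c$ creates in $X$. Put
$$\varphi_X(c)=\nu\big(F_X(S_X(c))\big)-\#\{\text{dummies in }S_X(c)\}.$$
Changing finitely many objects affects finitely many blocks. Call $c$ *optimal* if no such change increases $\sum_X\varphi_X$, where the difference is computed over the affected blocks.

Deleting an object $(X,\alpha)$ lowers $\varphi_X$ by at most 1 and lowers no other term. Hence:

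(D) *Deleting an object does not lower the total if some largest packing in its own block omits its label, or some largest packing in another block omits its dummy.*

**Lemma 5.2** *$F$ is solvable if and only if it has an optimal plan.*

**Proof:** Let $M$ be optimal, and let $c$ consist of the objects of its columns. Then $|M\cap X|\le\varphi_X(c)$ for every $X$. Let $c'$ be a finite change of $c$. In each affected block choose a largest packing of $F_X(S_X(c'))$. In the other blocks keep $M\cap X$ and all dummies.

Take the non-dummy columns so obtained, and discard each column one of whose dummies was not chosen. The result is a packing, and a finite change of $M$. At most one column is discarded per missing dummy, so the gain is at least $\sum_X(\varphi_X(c')-\varphi_X(c))$. Hence $c$ is optimal.

Conversely, the intersection of a decreasing chain of optimal plans is optimal, because it agrees with some member of the chain on any given finite set of blocks. By Zorn's lemma there is an inclusion-minimal optimal plan $c$. By (D), largest packings of the $F_X(S_X(c))$ use all labels of $S_X(c)$. Their non-dummy columns therefore form a packing $M$ with plan $c$ and $|M\cap X|=\varphi_X(c)$. A finite change $M'$ of $M$, with plan $c'$, satisfies $|M'\cap X|\le\varphi_X(c')$. So $M$ is optimal. □

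### 5.3 The main theorem

**Theorem 5.3** *Let $A$ be a countable totally unimodular 0–1 matrix whose columns have finite, nonempty support. Then the systems $Ax\le\mathbf 1,\ x\ge0$ and $yA\ge\mathbf 1,\ y\ge0$ have complementary 0–1 solutions.*

**Proof:** By lemma 2.2(i), it suffices to show that $E$ is solvable. Suppose it is not. We construct an unsolvable family to which theorem 4.3 or 4.4 applies.

*Step 1: blocks.* Apply lemma 3.1 twenty-three times. This gives unsolvable families $E=F_0\supseteq\dots\supseteq F_{23}=F$ and distinct rows $H=\{h_1,\dots,h_{23}\}$. Every region of $E$ containing infinitely many columns of $F$ contains, for each $i$, a column $e_i$ through $h_i$ that avoids $h_1,\dots,h_{i-1}$.

Let $N=V\cup E$, with rows viewed as unit vectors. For $X\subseteq N$, the space $L(X)$ contains $e\setminus X$ for each column $e\in X$, and $e\cap X$ for each column $e\notin X$. So if $\dim L(X)\le2$, the columns outside $X$ form a region. If infinitely many of them are in $F$, then the vectors $e_i\cap X$ with $h_i\in X$ are independent, and so
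$$|X\cap H|\le2.\tag{4}$$

Exhaust $N$ by finite sets $N_n\supseteq H$, each containing the rows of its columns. The condition $\dim L(X)\le2$ passes to pointwise limits of subsets of the $N_n$. Since $F$ is infinite, (4) and compactness show that $N_n$ satisfies the hypothesis of lemma 5.1 for large $n$.

Take the resulting partitions and sets $P_n$. Pass to a subsequence in which, for each pair of elements, membership in a common block is eventually decided. Every block $X$ of the limit partition has $\dim L(X)\le2$ and $|X\cap H|\le2$. Applying (4) to its complement shows that $X$ contains only finitely many columns of $F$. Its labels with respect to $F$ lie in $L(X)$, so there are at most three.

Let $A^+$ be the matrix of $F$ with all outer labels appended as columns. We claim that $A^+$ is totally unimodular. Any finitely many outer labels lie in $P_n$ for large $n$. By lemma 5.1(i), finite submatrices of $A^+$ therefore have totally unimodular signings. Such signings are unique up to scaling rows and columns (Camion's theorem; see Oxley, 2011), so the columns of $F$ can be taken positive. Each appended column is contained in a column of $F$, and $2\times2$ determinants force its entries to have one sign. This proves the claim.

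*Step 2: simplifying the blocks.* Fix a block $X$ and put $g(S)=\nu(F_X(S))-\nu(F_X(\emptyset))$. For a single label, $g(\alpha)\in\{0,1\}$. There is at most one pair $\alpha,\beta$ of disjoint labels, and then any third label is $\alpha\cup\beta$. For such a pair,
$$\max\{g(\alpha),g(\beta)\}\le g(\alpha,\beta)\le\min\{g(\alpha),g(\beta)\}+1.$$
We choose a family $K_X$ with the same function $g$. When a label is used as a member of $K_X$, it carries itself as its label.

*Case 1: there is no disjoint pair, or $g(\alpha,\beta)=g(\alpha)+g(\beta)$.* Let $K_X$ consist of the labels with $g=1$. For each nonempty set of inner labels that is the set of those containing some row of $X$, keep one such row.

*Case 2: $(g(\alpha),g(\beta),g(\alpha,\beta))$ is $(1,1,1)$ or $(0,0,1)$.* In the first instance, compare largest packings for $\{\alpha\}$ and $\{\beta\}$. In the second, compare those for $\{\alpha,\beta\}$ and $\emptyset$. Their symmetric difference contains one column with label $\alpha$ and one with label $\beta$. These lie in the same component of its intersection graph, since otherwise switching one component would contradict the values of $g$.

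Let $K_X$ be a shortest path between these two columns. It has an even number of members in the first instance and an odd number in the second, so it reproduces the three values of $g$. If $\alpha\cup\beta$ is a label with $g=1$, add that label to $K_X$. It is then an outer label, because an inner one would force $g(\alpha,\beta)=2$. For each two consecutive members of the path, keep one common row; it lies in $X$.

Call an object $(X,\alpha)$ *retained* if $K_X$ has a member with label $\alpha$ and each of its dummies $\alpha\cap X'$ belongs to $K_{X'}$. Let $F'$ consist of the non-dummy members of the families $K_X$ that are unlabeled or have a retained object, each assigned to its block $X$.

On plans of retained objects, the functions $\varphi_X$ for $F$ and $F'$ differ by constants. By (D), any other object can be deleted from a plan for $F$ without loss. An optimal plan for $F'$ would thus be optimal for $F$. By lemma 5.2, $F'$ is unsolvable.

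Now delete all rows that were not kept. The columns of $F'$ remain nonempty, and the same pairs of columns intersect. We obtain a submatrix $A'$ of $A^+$ that is totally unimodular and unsolvable.

*Step 3: structure of $A'$.* Fix a finite submatrix of $A'$, and consider the finitely many limit blocks that it involves. Choose $n$ so large that $N_n$ contains their columns from $F$, their kept rows, and columns witnessing their labels, and that its partition agrees with the limit partition on these columns and all their rows and on the kept rows. We take a minor of $N_n\cup P_n$, treating each block $X_n$ as follows.

Suppose $X_n$ corresponds to an involved block in case 2, so that $L(X_n)=\operatorname{span}\{\alpha,\beta\}$. Keep the non-dummy columns of the path and the kept rows. Delete the other columns and contract the other rows. Let $s_0=\alpha$ and $s_k=\beta$, and let $s_1,\dots,s_{k-1}$ be the kept rows outside $\alpha\cup\beta$, in path order. An inner label $\alpha$ or $\beta$ becomes equal to its unique kept row, and the remaining columns become $s_{i-1}+s_i$. Together with $\alpha+\beta$, these form a wheel with spokes $s_i$ and face $L(X_n)^*$. If $k=1$, they are just points of $L(X_n)$.

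In every other block, delete all columns. Each row defines a coordinate functional on $L(X_n)\cap\operatorname{span}(V\cap X_n)$. Keep one row for each nonzero functional that occurs, including the rows kept in case 1 if the block is involved, and contract the rest. The remaining rows become points of $L(X_n)$, or are three independent vectors whose pairwise sums form $L(X_n)^*$. The latter configuration is a wheel with three spokes.

In each block, the span of the contracted rows meets $L(X_n)$ only in 0. By (3), the contraction is injective on $\operatorname{span}P_n$, and the blocks remain glued along the spaces $L(X_n)$. Up to parallel elements, the minor is therefore as in lemma 5.1(ii), and so is graphic or cographic. The outer labels used as columns are points of $P_n$. Hence our finite submatrix is obtained by further deletions and contractions, and it too is graphic or cographic.

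One of these two alternatives holds along an exhausting sequence of finite submatrices of $A'$, and hence for all of them. Theorem 4.3 or 4.4 now shows that $A'$ is solvable, a contradiction. □

## 6 An application and two counterexamples

### 6.1 Undiscounted covering problems

Under the assumptions of theorem 5.3, the set $S=\{y\in[0,1]^V:yA\ge\mathbf 1\}$ is compact and convex. The cost $\sum_v y_v$ may be infinite everywhere on $S$, in which case comparing total costs says nothing.

**Corollary 6.1** *Under the assumptions of theorem 5.3, $S$ has a 0–1 extreme point $y^*$ such that $\sum_v(y_v-y_v^*)\ge0$ for every $y\in S$ with $\sum_v|y_v-y^*_v|<\infty$.*

**Proof:** Let $y^*$ be the cover in a complementary pair with packing $M$. The sum of $y-y^*$ over each member of $M$ is nonnegative, and $y^*$ vanishes on all other rows. □

### 6.2 Limits of the theorem

Finite columns are needed. The interval matrix with columns $\{n,n+1,\dots\}$, $n\ge1$, is totally unimodular. Every feasible $y$ has infinite sum on every column. Complementarity would force $x=0$ and then $y=0$, which is infeasible.

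Unit profits are needed as well. For a profit vector $c$, replace $yA\ge\mathbf 1$ by $yA\ge c$ and define complementarity accordingly. The next example uses a descending-index obstruction, as do Yablo (1993) and Hollom and Randall Shaw (2026).

**Theorem 6.2** *There are a countable totally unimodular 0–1 matrix with two or three ones per column, and profits in $\{1,2\}$, for which no real complementary pair exists.*

**Proof:** Take rows $a_i,p_{i,s},q_{i,s}$ for $i\ge1$ and $s\ge0$. The columns are the *pairs* $\{p_{i,s},q_{i,s}\}$, with profit 1, and the *triples* $\{q_{i,s},a_i,p_{i+1,t}\}$ for $t<s$, with profit 2. Let $a_i$ be an arc from node $i$ to node $i+1$. Let $q_{i,s}$ be a pendant arc entering node $i$, and $p_{i,s}$ a pendant arc leaving it. All columns are directed paths in this tree, so the matrix is totally unimodular.

Suppose $x,y$ are complementary. Each finite truncation of $x$ is the mean of a random packing. A weak limit gives a random packing containing each column $e$ with probability $x_e$. Almost surely it uses only columns with $x_e>0$ and covers every row saturated by $x$. So some packing $M$ is complementary to $y$, and no finite change increases its profit.

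Link $i$ to $i+1$ if $M$ has triples through $a_i$ and $a_{i+1}$ that meet the same pair. The second indices decrease along links, so the links divide the positive integers into finite intervals. Let $n$ be the end of the second interval.

Remove the triples through $a_1,\dots,a_n$, and insert the pairs they met. A run of $k$ linked triples has profit $2k$ and meets $k+1$ pairs, so this loses exactly $n-2$. Now insert $n$ linked triples through $a_1,\dots,a_n$, with indices large enough to avoid the triple through $a_{n+1}$, if any. At most $n+1$ pairs must be removed, so this gains at least $n-1$. The profit has increased, a contradiction. □

**Remark:** Theorem 5.3 is proved only for countable matrices and unit right-hand sides. We leave open the case of general integer capacities, the uncountable case, and Aharoni's problem for matrices with finite columns that are not totally unimodular.
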